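# The Price of Lowering Local Intrinsic Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data of high local intrinsic dimensionality (LID) is difficult to search, and new representations are often sought in the hope of lowering it. Houle and Kawarabayashi showed that random projection leaves the LID almost unchanged when the target dimension is much larger than the LID. In this paper we ask what can be achieved by an arbitrary change of metric, including nonlinear, discontinuous and learned ones. Suppose that the LID of Euclidean data falls from $d$ to $d-s$, and that a search retrieves $K$ candidates per true neighbor. We prove that the recall is asymptotically at most $2\exp(-cs^2K^{-2/s}/d)$. This is optimal, up to the constant in the exponent, when $s$ is proportional to $d$, and also when $K=1$ and $s\ge\sqrt d\ln d$. For representations in a Euclidean space of any dimension, the optimal recall is $\exp(-\Theta(sK^{-2/s}))$, up to constant factors. In particular, removing a fixed fraction of the LID at constant recall requires $(\Theta(d))^{s/2}$ candidates per neighbor. No manifold assumption is made.

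## 1 Introduction

Similarity search becomes harder as the distances from a query to its neighbors become harder to tell apart. The local intrinsic dimensionality (LID) measures this loss of discriminability by the rate at which probability accumulates with distance [6, 7]. It is the continuous counterpart of the expansion dimension [8, 12], on which the known cost bounds for many metric indexes depend exponentially. A natural response is to change the representation, whether by projection, metric learning or a trained encoder. Candidates are then retrieved under the new distance and re-ranked under the original one.

Most of the theory of dimensional reduction concerns the number of coordinates needed to preserve distances [11] or approximate nearest neighbors [10]. Houle and Kawarabayashi [9] asked instead what happens to the LID. They proved that a uniformly random projection to $t$ coordinates turns a distance distribution of LID $d$ into one whose LID lies between $td/(t+d)$ and $d$. They concluded that random projection cannot be expected to improve discriminability, and argued informally that projecting below the LID would damage the neighborhoods too much to be useful. Their theorem treats one linear, data-independent transformation. It leaves open whether a better one exists.

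Some constraint is needed for this question to have content. Squaring the distance halves the LID and preserves every neighborhood, but it gives up the triangle inequality on which metric indexes rely (see [18]). We impose the triangle inequality and nothing else.

As the main contribution of the paper, we prove that if any metric lowers the LID from $d$ to $t=d-s$, then a search that retrieves $K$ candidates per true neighbor has asymptotic recall

$$p\;\le\;2\exp\left(-c\,\frac{s^2}{d}\,K^{-2/s}\right),$$

where $c>0$ is an absolute constant. We also prove a stronger bound for Euclidean representations, and give matching constructions. Two consequences are shown below.

| | Arbitrary metric | Euclidean representation |
|---|---|---|
| Best recall for $K=1$ | $e^{-\Theta(s^2/d)}$, for $s\ge\sqrt d\ln d$ | $e^{-\Theta(s)}$, up to constant factors |
| Least $K$ for constant recall | $(\Theta(d))^{s/2}$, for $s=\Omega(d)$ | $(\Theta(s))^{s/2}$ |

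The closest earlier impossibility results restrict the map or require exact preservation. Lui, Ding, Huang and McCann [14] bound the precision and recall of continuous or Lipschitz maps into a Euclidean space of lower dimension. Snoeck, Bergam and Verma [19] bound the doubling dimension needed to preserve every edge and non-edge of a typical graph. Sao [17] analyzes neighbor rankings under random projection of Gaussian data. The theory of conformal dimension [15] shows that a quasisymmetric change of metric cannot lower the Hausdorff dimension of a cube, but quasisymmetry constrains every triple of points. In our setting the map need have no regularity, the number of output coordinates is unrestricted, and most neighbors may be lost.

The core of the proof is an inequality of Brunn–Minkowski type for graphs. If a graph retains a fraction $p$ of the pairs at distance at most 1 in $\mathbb R^d$, then its $\ell$-step neighborhoods have volume roughly $\ell^d\exp(-O(\ell\sqrt{d\ln(2/p)}))$ or more. Unlike in the restricted Minkowski sums of Szarek and Voiculescu [20], the permitted steps may vary arbitrarily from point to point.

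Section 2 defines the model and states two known properties of LID. Section 3 states and proves the results, and Section 4 discusses their implications and limitations.

## 2 Local Intrinsic Dimensionality

### 2.1 Dimensionality and Recall

Let $F$ be a cumulative distribution function that is positive and continuously differentiable on some interval $(0,r_0)$. Following [6, 7], we write

$$\mathrm{ID}_F(r)\triangleq\frac{rF'(r)}{F(r)},\qquad \mathrm{ID}^*_F\triangleq\lim_{r\to0^+}\mathrm{ID}_F(r).$$

The data and the queries are drawn from a Borel probability measure $\mu$ on $\mathbb R^m$. Let $F_x(r)=\mu\{y:\|x-y\|\le r\}$. Our only assumption on $\mu$ is that, for some $0<d<\infty$, we have $\mathrm{ID}^*_{F_x}=d$ at $\mu$-almost every $x$.

The *true neighborhood* of $x$ at level $u$ is $N_u(x)=\{y:F_x(\|x-y\|)\le u\}$. It corresponds to the $k$ nearest neighbors in a database of size $n$, with $u=k/n$.

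**Definition 1.** *A* filter *assigns to each $u\in(0,1)$ a measurable pseudometric $\rho$ on $\mathbb R^m$ and measurable search radii $R_x>0$. Both may depend on $u$ and on $\mu$. The* candidate set *of $x$ is $C_u(x)=\{y:\rho(x,y)\le R_x\}$, and the* recall *of the filter is*

$$p\triangleq\limsup_{u\to0}\;\frac1u\int\mu\big(N_u(x)\cap C_u(x)\big)\,d\mu(x).$$

*The filter is* Euclidean *if $\rho(x,y)=\|f(x)-f(y)\|$ for a measurable map $f$, possibly depending on $u$, into a separable Hilbert space.*

**Definition 2.** *Let $G_x(r)=\mu\{y:\rho(x,y)\le r\}$, and let $K\ge1$ and $t>0$. The filter has* overhead $K$ and dimension at most $t$ *if, for all $\lambda\ge1$ and $\epsilon>0$,*

$$\mu\{x:\;G_x(\lambda R_x)/u>K\lambda^t+\epsilon\}\to0\qquad\text{as }u\to0.$$

*It has* overhead $K$ and dimension exactly $t$ *if $G_x(\lambda R_x)/u\to K\lambda^t$ in $\mu$-probability for every $\lambda>0$.*

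### 2.2 Two Properties of Local ID

We use two known results. The first follows from the growth bounds of [6], which are restated as Theorem 3 of [9].

**Theorem 1 ([6]).** *If $\mathrm{ID}^*_F=d$, then $F(\lambda r)/F(r)\to\lambda^d$ as $r\to0$, for every $\lambda>0$.*

This connects Definition 2 with LID. Take a fixed pseudometric $\rho$ such that $0<\mathrm{ID}^*_{G_x}\le t$ almost everywhere, and for small $u$ choose $R_x$ so that $G_x(R_x)=Ku$. The resulting filter has overhead $K$ and dimension at most $t$. If $\mathrm{ID}^*_{G_x}=t$ almost everywhere, its dimension is exactly $t$.

The second result is Preiss's theorem on tangent measures. It takes the place of a manifold assumption.

**Theorem 2 ([16, Section 4]).** *The following holds for $\mu$-almost every $x$ at which $F_x(\lambda r)/F_x(r)\to\lambda^d$ for all $\lambda>0$. Every vague limit, as $r\to0$, of the measures $B\mapsto\mu(x+rB)/F_x(r)$ is Lebesgue measure on a $d$-dimensional linear subspace, scaled so that the unit ball has measure 1. In particular, $d$ is an integer.*

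## 3 Intrinsic Dimensionality after a Change of Metric

Throughout this section, $0<t<d$ and $s=d-t$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 3.** *Every filter with overhead $K$ and dimension at most $t$ has recall*

$$p\le2\exp\left(-c\,\frac{s^2}{d}\,K^{-2/s}\right).$$

**Theorem 4.** *Every Euclidean filter with overhead $K$ and dimension exactly $t$ has recall*

$$p\le C\exp\left(-\frac{s\,K^{-2/s}}{24}\right)\qquad\text{and}\qquad p\le C\,K^{1/3}\,2^{-s/6}.$$

**Theorem 5.** *Let $\mu$ be uniform on $[0,1]^d$, and let $t$ be an integer.*

*(i) For every $K\ge1$ there is a Euclidean filter with overhead $K$, dimension exactly $t$, and recall*

$$p\ge\max\left\{c\exp(-Cs\,K^{-2/s}),\;1-C\sqrt s\,K^{-1/s}\right\}.$$

*(ii) If $s\ge\sqrt d\ln d$, there is a filter with overhead 1, dimension at most $t$, and recall $p\ge\exp(-Cs^2/d)$.*

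The theorems are statements about distributions, but the upper bounds pass to samples. Fix $\rho$ as in Section 2.2 and an integer $K$. Draw a query and $n$ database points independently from $\mu$, and let $k=o(n)$. Take $u=Ak/n$ with $A\ge2$. By the Chernoff bound, except with probability $2e^{-A/8}+o(1)$, the $k$ true neighbors lie in $N_u(x)$ and the $Kk$ nearest points under $\rho$ lie in $C_u(x)$. The expected fraction of true neighbors retrieved is therefore at most $Ap+2e^{-A/8}+o(1)$. For a suitable $A$, this is $O(p\ln(2/p))+o(1)$.

### 3.1 Entropy and Volume

We write $\mathrm{vol}$ for Lebesgue measure on $\mathbb R^d$, scaled so that the unit ball has measure 1, and $\omega_n$ for the ordinary volume of the unit ball of $\mathbb R^n$. Relative entropy is denoted by $\mathrm{KL}$, and mutual information by $I$.

If $X$ has density $\psi$ with respect to a measure $\nu$, its entropy is $h(X)=-\mathbf E\ln\psi(X)$. If $X\in S$ almost surely and $w\ge0$, Jensen's inequality gives

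$$h(X)+\mathbf E\ln w(X)\le\ln\int_Sw\,d\nu.\tag{1}$$

**Lemma 1.** *Let $\Lambda_n(z)$ be the fraction of a unit ball in $\mathbb R^n$ covered by a second unit ball whose center is at distance $z\le2$. Then:*

*(a) $1-C\sqrt n\,z\le\Lambda_n(z)\le(1-z^2/4)^{n/2}$;*

*(b) $\Lambda_n(z)\ge ce^{-Cnz^2}$ for $z\le1.9$;*

*(c) $\Lambda_n(z)\le Cn^{-1/2}(e/2)^{n/2}e^{-nz^2/4}$.*

*Proof:* We have

$$\Lambda_n(z)=\frac{2\omega_{n-1}}{\omega_n}\int_{z/2}^1(1-a^2)^{(n-1)/2}\,da,$$

where $\omega_{n-1}/\omega_n$ is of order $\sqrt n$. This gives the lower bound in (a). The upper bound holds because the intersection lies in a ball of radius $\sqrt{1-z^2/4}$. For (b), restrict the integral to an interval of length $1/(40\sqrt n)$ starting at $z/2$.

For (c), put $b=2-z^2/2$, so that

$$(1-z^2/4)^{n/2}=(be^{1-b})^{n/2}(e/2)^{n/2}e^{-nz^2/4}.$$

If $z<1$, then $be^{1-b}<0.91$, and (a) suffices. If $z\ge1$, inserting the factor $2a\ge1$ into the integral gives $\Lambda_n(z)\le Cn^{-1/2}(1-z^2/4)^{n/2}$, and $be^{1-b}\le1$. □

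The next lemma is the known entropic form of reverse hypercontractivity (see [5]). We include its short derivation.

**Lemma 2.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For $0<\eta<1$, let $\gamma_\eta$ be the law of two standard Gaussian vectors with coordinatewise correlation $-(1-\eta)$. For every probability measure $\alpha$ with $\mathrm{KL}(\alpha\|\gamma)<\infty$, there is a coupling $\pi$ of $\alpha$ with itself such that*

$$\mathrm{KL}(\pi\|\gamma_\eta)\le\frac2\eta\,\mathrm{KL}(\alpha\|\gamma).$$

*Proof:* By duality for entropic transport [13], the minimum of $\mathrm{KL}(\pi\|\gamma_\eta)$ over couplings is the supremum, over bounded continuous $\varphi$ and $\psi$, of

$$\int\varphi\,d\alpha+\int\psi\,d\alpha-\ln\int e^{\varphi(v)+\psi(v')}\,d\gamma_\eta(v,v').$$

Borell's inequality [3] states that the last integral is at least $(\int e^{\eta\varphi}d\gamma)^{1/\eta}(\int e^{\eta\psi}d\gamma)^{1/\eta}$. By (1), $\int\eta\varphi\,d\alpha-\ln\int e^{\eta\varphi}d\gamma\le\mathrm{KL}(\alpha\|\gamma)$, and likewise for $\psi$. □

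### 3.2 Reduction to a Flat Model

We first pass to a small region in which the data is nearly flat and the recall is about average. The arguments that follow this reduction are not asymptotic.

**Lemma 3.** *Suppose that a filter has overhead $K$, dimension at most $t$, and recall $p>0$. Put $D=\ln(2/p)$. For all $\ell\ge1$ and $\delta>0$, there exist a finite nonzero measure space $(\Omega,\nu)$, a bounded map $\xi:\Omega\to\mathbb R^d$, a pseudometric $\rho$ on $\Omega$, a set $Q\subseteq\Omega$ with radii $R_x>0$ for $x\in Q$, and a set $\mathcal E\subseteq Q\times\Omega$, such that:*

*(a) $\nu(\xi^{-1}B)\le\mathrm{vol}(B)$ for all Borel sets $B$;*

*(b) $\nu^2(\mathcal E)\ge e^{-D}\nu(\Omega)$, and every $(x,y)\in\mathcal E$ satisfies $\|\xi(x)-\xi(y)\|\le1$ and $\rho(x,y)\le R_x$;*

*(c) $\nu\{y:\rho(x,y)\le\lambda R_x\}\le K\lambda^t+\delta$ for all $x\in Q$ and $1\le\lambda\le\ell$.*

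*If the filter is Euclidean, so is $\rho$. If its dimension is exactly $t$, we may require that (c) hold for all $0\le\lambda\le\ell$, and that:*

*(d) $R_x=R_{x'}$ whenever $(x,y)$ and $(x',y)$ are both in $\mathcal E$.*

*Proof:* Fix a small $\epsilon>0$ and a large $M$, and let $u\to0$ along a sequence that attains the recall. Let $r_x$ be the radius of $N_u(x)$.

By Theorems 1 and 2 and Egorov's theorem, there is a set $S$ with $\mu(S)>1-\epsilon$ on which the rescalings of $\mu$ at $(x,r_x)$ approach the set of flat measures uniformly. In particular, $F_x(\lambda r_x)/u\to\lambda^d$ uniformly on $S$, for each $\lambda$. If $x,z\in S$ and $\|x-z\|\le Mr_z$, then for every $\lambda>M$,

$$F_z((\lambda-M)r_z)\le F_x(\lambda r_z)\le F_z((\lambda+M)r_z).$$

Since $\lambda$ can be taken arbitrarily large, $r_x/r_z\to1$ uniformly over such pairs.

By monotonicity in $\lambda$ and a diagonal argument, there are sets $Q_u\subseteq S$ with $\mu(S\setminus Q_u)\to0$ on which the relations of Definition 2 hold with error $o(1)$, uniformly over bounded ranges of $\lambda$. Let $g(x)=\mu(N_u(x)\cap C_u(x))/u$ for $x\in Q_u$, and let $g(x)=0$ otherwise.

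By the Lebesgue–Besicovitch density theorem, for almost every $x\in S$,

$$\mu\{z\in S:\|x-z\|\le Mr_z\}=(1+o(1))\,uM^d.$$

Fubini's theorem then gives

$$\int_S\frac1{uM^d}\int_{B(z,Mr_z)}g\,d\mu\;d\mu(z)\;\ge\;\int g\,d\mu-o(1)\;\ge\;p-2\epsilon.$$

Choose $z\in S$ at which the outer integrand is at least $p-2\epsilon$. Rescale so that $z=0$ and $r_z=1$. Let $\Omega=B(0,M+2)$, $\nu=\mu/u$ and $Q=Q_u\cap B(0,M)$. Let $\mathcal E$ consist of the pairs with $x\in Q$ and $y\in N_u(x)\cap C_u(x)$. Then $\nu(\Omega)\to(M+2)^d$ and $\nu^2(\mathcal E)\ge(p-2\epsilon)M^d$. For small $u$, the pairs in $\mathcal E$ satisfy $\|x-y\|\le1+\epsilon$.

Along a subsequence, $\nu$ converges weakly to a flat measure on a subspace $V\cong\mathbb R^d$, restricted to $\Omega$. Give each point an extra coordinate $v$, drawn from a continuous probability density on the $\epsilon$-ball of $V$. This coordinate is ignored by $\rho$, $R$ and $\mathcal E$. Set

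$$\xi(x,v)=\frac{\mathrm{proj}_Vx+v}{1+3\epsilon}.$$

Pairs in $\mathcal E$ are then mapped to points at distance at most 1. Convolution with a continuous compactly supported density turns weak convergence into uniform convergence. For small $u$, the image of $\nu$ under $\xi$ is therefore at most $(1+\epsilon)(1+3\epsilon)^d\,\mathrm{vol}$. Dividing $\nu$ by this factor gives (a) and (c), and also (b) if $\epsilon$ is small and $M$ is large.

Now suppose that the dimension is exactly $t$. If $x,x'\in Q$ share a candidate and $R_{x'}\le R_x$, then $\rho(x,x')\le2R_x$, so

$$G_{x'}(\lambda R_x)\le G_x((\lambda+2)R_x).$$

Taking $\lambda=3/\epsilon^2$ shows that $R_x\le(1+\epsilon^2)R_{x'}$ for small $u$. Round each $\ln R_x$ up to a randomly shifted grid of spacing $\epsilon$. For each $y$, the queries joined to $y$ all receive the same radius, except with probability at most $\epsilon$. Choose a shift for which deleting the pairs at the exceptional $y$ loses at most a fraction $\epsilon$ of $\mathcal E$. This gives (d), and preserves (b) and (c) when $\epsilon$ is small. □

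Suppose that $(X,Y)$ is uniform, with respect to $\nu^2$, on a set of measure at least $e^{-D}\nu(\Omega)$. Let $\deg y$ be the $\nu$-measure of the section of this set at $y$. Then $\mathbf E[1/\deg Y]\le e^D$, so by Jensen's inequality and symmetry,

$$h(X,Y)\ge\ln\nu(\Omega)-D,\qquad h(X|Y)=\mathbf E\ln\deg Y\ge-D,\qquad h(Y|X)\ge-D.\tag{2}$$

### 3.3 Proof of Theorem 3

We construct a stationary walk along retained pairs that travels in a nearly straight line. The triangle inequality limits the number of places where it can end, while its entropy shows that it ends in many. The use of a stationary walk on edges to bound growth from below is in the spirit of [1].

An ordinary random walk would not suffice, since it covers a distance of only $\sqrt\ell$ in $\ell$ steps. Straight paths would not suffice either, since the filter may have removed all of them. The next lemma supplies a step that turns only slightly and loses little entropy.

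We may assume that $p>0$ and $D\le d$, as otherwise the theorem is immediate. Fix an integer $\ell\ge2$, and take the model of Lemma 3 with $\delta=1$. Let $\overline{\mathcal E}$ be the union of $\mathcal E$ and its transpose. Define

$$q(a)=\frac{\|a\|^{1-d}}{2d}\quad\text{for }\|a\|\le2,\qquad q(a)=0\quad\text{otherwise}.$$

This is a probability density with respect to $\mathrm{vol}$.

**Lemma 4.** *There is a random triple $(X,Y,Z)$ such that $(X,Y)$ and $(Z,Y)$ are both uniform on $\overline{\mathcal E}$, and such that $A=\xi(X)-2\xi(Y)+\xi(Z)$ satisfies*

$$h(Z|X,Y)+\mathbf E\ln q(A)\ge-C\sqrt{dD}.$$

*Proof:* Given $Y=y$, the step $\xi(X)-\xi(y)$ lies in the unit ball. By Lemma 3(a), it has a density $a_y\le1/\deg y$.

Let $n=d+2$. For $v\in\mathbb R^n$, let $\Pi(v)$ consist of the first $d$ coordinates of $v/\|v\|$. This map sends $\gamma$ to the uniform measure on the unit ball of $\mathbb R^d$. The measure $\alpha_y=(a_y\circ\Pi)\,\gamma$ is therefore sent to the law of the step, and

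$$\mathrm{KL}(\alpha_y\|\gamma)\le-\ln\deg y.$$

Under $\alpha_y$, the squared norm still has the $\chi^2_n$ distribution.

Put $\eta=\frac12\sqrt{D/d}$ and $\tau=1-\eta$. Given $Y=y$, let $(W,W')$ follow the minimizing coupling of Lemma 2 for $\alpha_y$. The minimizer is unique by strict convexity, and so depends measurably on $y$. Draw $X$ and $Z$ independently from the section at $y$, conditioned on their steps being $\Pi(W)$ and $\Pi(W')$ respectively. Both pairs then have the required law.

Let $b=(1-\tau^2)/\tau$. A direct calculation gives

$$\ln\frac{d\gamma_\eta}{d\gamma^2}(v,v')=-\frac n2\ln(b\tau)-\frac{\|v+v'\|^2}{2b}+\frac{\tau\,(\|v\|^2+\|v'\|^2)}{2(1+\tau)}.$$

Write $M=\mathbf E\|W+W'\|^2$. Mutual information is at most the relative entropy with respect to any product measure. Hence data processing, Lemma 2 and (2) give

$$I(X;Z|Y)\le I(W;W'|Y)\le\frac{2D}\eta-\frac n2\ln(b\tau)-\frac M{2b}+\frac n2.\tag{3}$$

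Next, we bound the size of the turn:

$$\|A\|\le\left\|\frac W{\|W\|}+\frac{W'}{\|W'\|}\right\|\le\frac{\|W+W'\|}{\sqrt{\|W\|\,\|W'\|}}.$$

Since $\mathbf E\ln\|W\|^2\ge-\ln\mathbf E\|W\|^{-2}=\ln d$, it follows that $\mathbf E\ln\|A\|\le\frac12\ln(M/d)$. Using $\ln x\le x-1$ with $x=M/(db)$, we obtain

$$(d-1)\,\mathbf E\ln\|A\|\le\frac{d-1}2(\ln b-1)+\frac M{2b}.\tag{4}$$

When (3) and (4) are added, the terms in $M$ cancel, and the terms of order $d\ln b$ cancel as well. By (2), $h(Z|X,Y)\ge-D-I(X;Z|Y)$. Therefore

$$-h(Z|X,Y)-\mathbf E\ln q(A)\le D+\frac{2D}\eta-\frac n2\ln\tau+\frac32(1-\ln b)+\ln(2d).$$

We have $-\ln\tau\le2\eta$, $b\ge\eta$ and $\ln2\le D\le d$. The right-hand side is thus at most $C\sqrt{dD}$. □

We now build a path $X_0,\dots,X_{2\ell}$. Let $(X_0,X_1)$ be uniform on $\overline{\mathcal E}$. Given the past, draw $X_{j+1}$ from the law of $Z$ conditioned on $(X,Y)=(X_{j-1},X_j)$. Since $\overline{\mathcal E}$ is symmetric, each consecutive pair is uniform on it, and each consecutive triple has the law of Lemma 4.

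Give each path the weight

$$w(x_0,\dots,x_{2\ell})=\prod_{j=1}^{2\ell-1}q\big(\xi(x_{j-1})-2\xi(x_j)+\xi(x_{j+1})\big),$$

and let $J$ be the integral of $w$, with respect to $\nu^{2\ell+1}$, over all paths in $\overline{\mathcal E}$. By (1), (2) and the chain rule for entropy,

$$\ln J\ge\ln\nu(\Omega)-D-(2\ell-1)\,C\sqrt{dD}.\tag{5}$$

For an upper bound on $J$, consider any path, and let $x_i$ be a vertex in $Q$ with the largest radius. Every edge of the path has $\rho$-length at most $R_{x_i}$. At least one index $i'\in\{i-\ell,\,i+\ell\}$ lies in $[0,2\ell]$, and the triangle inequality gives

$$\rho(x_i,x_{i'})\le\ell R_{x_i}.$$

There are $2(\ell+1)$ choices of $(i,i')$. By Lemma 3(c), the possible pairs $(x_i,x_{i'})$ have measure at most $2K\ell^t\nu(\Omega)$.

Fix such a pair, and integrate $w$ over the other $2\ell-1$ vertices. By Lemma 3(a), we may replace $\nu$ by $\mathrm{vol}$ on their positions. The map from these positions to the $2\ell-1$ second differences is affine, and we compute its Jacobian in each of the $d$ coordinates. The $\ell-1$ vertices between $i$ and $i'$ contribute the tridiagonal matrix with entries $1,-2,1$, whose determinant is $\pm\ell$. The remaining vertices contribute a triangular block with unit diagonal. The integral is therefore at most $\ell^{-d}$, and

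$$J\le4(\ell+1)\,K\,\ell^{\,t-d}\,\nu(\Omega).$$

Comparing with (5) yields

$$s\ln\ell\le\ln K+C\ell\sqrt{dD}.$$

Finally, choose $\ell=\lceil eK^{1/s}\rceil\le4K^{1/s}$. Then $s\le CK^{1/s}\sqrt{dD}$, so $D\ge cs^2K^{-2/s}/d$, as required. □

### 3.4 Proof of Theorem 4

In a Hilbert space, a reversible walk moves at most diffusively. This is the Markov type 2 property of Ball [2], and it makes the ordinary random walk sufficient.

Assume that $p>0$. Fix an integer $j\ge1$, and take the model of Lemma 3 with $\ell=2j$ and with $\delta$ sufficiently small. Let

$$X_0,\,Y_1,\,X_1,\,\dots,\,Y_j,\,X_j$$

be the Markov chain in which every pair $(X_{i-1},Y_i)$ and $(X_i,Y_i)$ is uniform on $\mathcal E$. By (2), its entropy is at least $\ln\nu(\Omega)-2jD$. The transition operator $P$ from $X_{i-1}$ to $X_i$ is self-adjoint, with spectrum in $[0,1]$. For $\theta\in[0,1]$,

$$j(1-\theta)-\binom j2(1-\theta)^2\le1-\theta^j\le j(1-\theta).\tag{6}$$

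For any square-integrable Hilbert-valued function $\varphi$, we also have

$$\mathbf E\|\varphi(X_j)-\varphi(X_0)\|^2=2\langle\varphi,(1-P^j)\varphi\rangle.$$

*Displacement in the representation.* By Lemma 3(d), the radius is constant along the chain. Put $\varphi(x)=f(x)/R_x$ and $T=\rho(X_0,X_j)/R_{X_0}$. Then $T\le2j$. Since $X_0$ and $X_1$ are independent and identically distributed given $Y_1$,

$$\mathbf E\|\varphi(X_1)-\varphi(X_0)\|^2=2\,\mathbf E\,\mathrm{Var}(\varphi(X_0)|Y_1)\le2.$$

The upper bound in (6) gives $\mathbf ET^2\le2j$. If $\varphi$ is not square-integrable, we first project it onto a large ball and then apply Fatou's lemma.

*Displacement in the original space.* Given $Y_1=y$, the point $\xi(X_0)$ has density at most $1/\deg y$. Its variance is at least that of the uniform distribution on a ball of volume $\deg y$, which is

$$\frac d{d+2}(\deg y)^{2/d}\ge1-\frac2d(1-\ln\deg y).$$

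By (2), the average conditional variance is at least $1-\beta$, where $\beta=2(1+D)/d$. Steps have length at most 1, so the conditional mean of a step has mean square at most $\beta$. The same holds when conditioning on $X_0$. Hence

$$\langle\xi,(1-P)\xi\rangle\ge1-\beta,\qquad\|(1-P)\xi\|^2\le4\beta.$$

The lower bound in (6) now gives

$$\mathbf E\|\xi(X_j)-\xi(X_0)\|^2\ge2j\big(1-(2j-1)\beta\big).$$

*Comparison.* We apply (1) to the whole chain, with the weight

$$w=\exp\left(\frac d{4j}\|\xi(x_j)-\xi(x_0)\|^2-\frac t{4j}T^2\right).$$

By the preceding estimates, the left-hand side of (1) is at least

$$\ln\nu(\Omega)-2jD+\frac s2-(2j-1)(1+D).\tag{7}$$

On the right-hand side, we first integrate out the interior vertices. By Lemma 3(a), this gives at most the $j$-fold convolution of $\Lambda_d(\|\cdot\|)$, evaluated at $v=\xi(x_j)-\xi(x_0)$. By Lemma 1(c) and Stirling's formula, $\Lambda_d(\|\cdot\|)$ is at most $C$ times the density, with respect to $\mathrm{vol}$, of a centered Gaussian with variance $2/d$ per coordinate. The convolution is therefore at most

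$$C^j\,d^{-1/2}\left(\frac e{2j}\right)^{d/2}e^{-d\|v\|^2/(4j)}.$$

The last factor cancels the first factor of $w$. By Lemma 3(c) and integration by parts, the remaining integral over $x_j$ is at most

$$K\left(\frac{4j}t\right)^{t/2}\Gamma\!\left(1+\frac t2\right)+\delta\;\le\;CK\sqrt{1+t}\left(\frac{2j}e\right)^{t/2}.$$

The right-hand side of (1) is thus at most $\ln\nu(\Omega)+\ln K+Cj+\frac s2-\frac s2\ln(2j)$. Comparing with (7), we obtain

$$\frac s2\ln(2j)\le\ln K+(4j-1)D+Cj.$$

The choice $j=1$ gives the second bound of the theorem. The choice $j=\lceil K^{2/s}\rceil$ gives $D+C\ge\frac{\ln2}{16}\,sK^{-2/s}$, which implies the first. □

### 3.5 Proof of Theorem 5

We rescale the cube so that true neighborhoods away from its boundary are unit balls. Then $\mu=u\cdot\mathrm{vol}$ on the cube, whose side tends to infinity as $u\to0$.

Both constructions use the ball-carving partition of [4]. Centers arrive uniformly at random, and each point joins the first center within distance $L$. In $\mathbb R^n$, two points at distance $zL$ share a cell with probability $\Lambda/(2-\Lambda)$, where $\Lambda=\Lambda_n(z)$. This probability lies between $\max\{\Lambda/2,\,2\Lambda-1\}$ and $\Lambda$.

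**Part (i).** Write $x=(x',x'')\in\mathbb R^t\times\mathbb R^s$. Partition $\mathbb R^s$ periodically, by carving a large fixed torus with radius

$$L=K^{1/s}\sqrt{\frac s{ed}}.$$

Let $f(x)\in\mathbb R^{t+1}$ consist of $x'$ and a label for the cell of $x''$, with distinct labels separated by at least the side of the cube. Define $R_x$ by

$$|\mathrm{cell}(x'')|\cdot\omega_tR_x^t=K\omega_d,$$

where $|\cdot|$ denotes ordinary volume. Away from the boundary, $G_x(\lambda R_x)=Ku\lambda^t$. The filter thus has overhead $K$ and dimension exactly $t$.

The unit ball of $\mathbb R^d$ contains the product of balls of radii $\sqrt{t/d}$ and $\sqrt{s/d}$, and $(t/d)^{t/2}\ge e^{-s/2}$. Hence $\omega_t\omega_sL^s\le K\omega_d$, and so $R_x\ge1$. A true neighbor $y$ is therefore a candidate whenever $x''$ and $y''$ share a cell.

For a uniformly random true neighbor, $z=\|x''-y''\|/L$ satisfies $\mathbf Ez^2\le eK^{-2/s}$. Lemma 1(a) gives expected recall at least $1-C\sqrt s\,K^{-1/s}$. By Markov's inequality, $z^2\le1.2\,eK^{-2/s}<1.9^2$ with probability at least $1/6$, so Lemma 1(b) gives the other bound. It remains only to fix a partition whose recall is at least the average.

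**Part (ii).** Let $\sigma=s/d$. If $\sigma$ exceeds a small absolute constant, the claim follows from part (i). We may therefore take $\sigma$ to be small, and hence $d$ to be large. By hypothesis, $\sigma^2d\ge\ln^2d$.

We will take $\rho$ to be the path metric of a random graph, with $R_x=1$. Each vertex is assigned some nearby *hubs*, and its edges are required to lean slightly toward them. An edge is retained with probability $e^{-O(\sigma^2d)}$, yet the volume reachable in $\ell$ steps falls by a factor of $\ell^{\sigma d}$.

*The graph.* Put $\ell_0=\sigma^{-2/3}$, $L=1/\sigma$ and $B=2^{16}$. For each *level* $j\ge0$ with $2^{10j}\le\ell_0$, define

$$a_j=2^{11j},\qquad\theta_j=B\sigma(j+1)2^{10j}.$$

Since $\sigma$ is small and $2^{12j}\le1/\sigma\le s$, we have

$$2a_j^2/d\le\theta_j\le1/50.$$

The hubs of level $j$ form a Poisson process of intensity $\sigma a_j^{-d}\,\mathrm{vol}$. Let $c_j(y)$ be the hub of level $j$ nearest to $y$. We also carve $\mathbb R^d$ with radius $L$. All of these random objects are independent.

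Join $x$ and $y$ if $\|x-y\|\le1$, they share a cell, and the following conditions hold at every level $j$:

(E1) Both $\|x-c_j(y)\|^2$ and $\|y-c_j(x)\|^2$ are at most $a_j^2+1-\theta_j$.

(E2) No hub of level $j$ lies within distance $a_j$ of any of the points $x+i(x-y)$ and $y+i(y-x)$, for integers $0\le i\le\ell_0$.

*Probability of an edge.* Fix $x$ and $y$ with $0.99\le\|x-y\|\le1$. Fix a level, and drop its subscript. Let $a'=2^{1/d}a$, so that $a'^2\le a^2+\theta$. Define

$$Z_y=\{v:\;a<\|v-y\|\le a',\ \ \theta\le\langle v-y,\,x-y\rangle\le4\theta\},$$

and define $Z_x$ symmetrically. Every $v\in Z_y$ satisfies $\|x-v\|^2\le a^2+1-\theta$. For every integer $i\ne0$, it also satisfies

$$\|v-y-i(x-y)\|^2\ge a^2+0.98\,i^2-8|i|\theta>a'^2.$$

Conditions (E1) and (E2) therefore hold if $Z_x$ and $Z_y$ each contain one hub, and no other hub lies within distance $a'$ of the points listed in (E2). The expected number of hubs within distance $a'$ of those points is at most $2\sigma(2\ell_0+2)\le1$.

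Put $\epsilon_j=\theta_j/a_j=B\sigma(j+1)2^{-j}$. The shell $a<\|v-y\|\le a'$ has volume $a^d$. The set $Z_y$ contains those of its points whose direction from $y$ has cosine in $[2\epsilon_j,3\epsilon_j]$ with $x-y$. These form a fraction of the shell that is at least

$$c\,\epsilon_j\sqrt d\,e^{-C\epsilon_j^2d}\ge c\,\sigma e^{-C\epsilon_j^2d}.$$

Level $j$ thus succeeds with probability at least $c\sigma^4e^{-C\epsilon_j^2d}$. There are $O(\ln(1/\sigma))$ levels, and $\sum_j\epsilon_j^2\le C\sigma^2$. By Lemma 1(b), the two points share a cell with probability at least $ce^{-C\sigma^2d}$. Since $\ln^2(1/\sigma)\le\sigma^2d$, we conclude that

$$\mathbf{Pr}[x\text{ and }y\text{ are joined}]\ge e^{-C\sigma^2d}.\tag{8}$$

*Growth.* Let $V_\ell(x)$ be the volume of the set of points within $\ell$ steps of $x$. We claim that

$$\mathbf EV_\ell(x)\le3\,\ell^{\,d-2s}\qquad\text{for all integers }2\le\ell\le2L.\tag{9}$$

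First let $\ell\le\ell_0$, and use the level $j$ with $2^{10j+1}\le\ell<2^{10j+11}$. Note that $\ln\ell\le8(j+1)$. Consider a path $x=x_0,\dots,x_\ell$, an interior vertex $x_i$, and its hub $v=c_j(x_i)$. We show by induction that, for $h\ge1$,

$$\|x_{i\pm h}-v\|^2\le a^2+h^2-h\theta.\tag{10}$$

The case $h=1$ is (E1). For the inductive step, let $y=x_{i+h}+h(x_{i+h}-x_{i+h+1})$. Then $\|y-v\|\ge a$ by (E2), and $x_{i+h}=\frac h{h+1}x_{i+h+1}+\frac1{h+1}y$. The identity for the squared norm of a convex combination gives

$$\|x_{i+h}-v\|^2\ge\frac h{h+1}\|x_{i+h+1}-v\|^2+\frac{a^2}{h+1}-h.$$

Thus $(\|x_{i+h}-v\|^2-a^2)/h$ increases by at most 1 at each step. The same holds in the other direction, which proves (10).

Let $b_i=x_0+\frac i\ell(x_\ell-x_0)$. Applying the same identity to the two endpoints, and using (10), we obtain

$$\|b_i-v\|^2\le a^2+i(\ell-i)\left(1-\frac{2\theta}\ell-\frac{\|x_\ell-x_0\|^2}{\ell^2}\right).\tag{11}$$

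The points at squared distance at most $\ell^2(1-\theta/\ell)$ from $x$ include all those reachable in fewer than $\ell$ steps. Their volume is at most

$$\ell^d\exp\left(-\frac{d\theta}{2\ell}\right)\le\ell^de^{-16s(j+1)}\le\ell^{\,d-2s}.$$

Now fix any other endpoint $x_\ell$ within distance $\ell$ of $x$. Choose $4^j$ indices in $[\ell/4,3\ell/4]$, spaced $2^{8j}$ apart. The corresponding points $b_i$ depend only on the endpoints. If $x_\ell$ is reachable, then by (11) each of them has a hub within distance $a\sqrt{1-\kappa}$, where

$$\kappa=\tfrac14B\sigma(j+1)4^{-j}.$$

There are two ways in which this can happen.

- The hubs are distinct. The expected number of such tuples of hubs is at most $(1-\kappa)^{4^jd/2}\le e^{-Bs(j+1)/8}\le\ell^{-2s}$.
- One hub serves two of the points. These points are at least $2^{8j-1}$ apart, and $2^{6j}\le\sigma^{-0.4}$. By Lemma 1(a), this has probability at most $16^j\exp(-d\sigma^{0.4}/32)$, which is at most $\ell^{-2s}$ for small $\sigma$.

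Integrating over $x_\ell$ proves (9) for $\ell\le\ell_0$.

If $\ell_0<\ell\le2L$, we use only the fact that both endpoints share a cell. Lemma 1(a) gives

$$\mathbf EV_\ell(x)\le(\ell/2)^d+\ell^d\exp(-d\sigma^2\ell^2/32).$$

Since $\sigma^2\ell^2\ge\sigma^{2/3}$ and $s\ln\ell\le d\sigma\ln(2/\sigma)$, this again gives (9) for small $\sigma$.

*Pruning.* Call $x$ *bad* if $V_\ell(x)>\ell^t$ for some integer $2\le\ell\le2L$. By (9) and Markov's inequality, this has probability at most

$$3\sum_{\ell\ge2}\ell^{-s}\le6\cdot2^{-s}.$$

Delete all edges at bad points, and let $\rho$ be the resulting path metric. Every $\rho$-ball of radius $\lambda\le2L$ now has volume at most $\lambda^t$. So does every larger ball, since it lies in a single cell and $L^d\le(2L)^t$. Truncating $\rho$ at $u^{-1/t}$ makes it finite and preserves the bound $G_x(\lambda)\le u\lambda^t$. The filter therefore has overhead 1 and dimension at most $t$.

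At least half of the true neighbors of an interior point lie at distance 0.99 or more. By (8), the expected recall at such a point is at least

$$\tfrac12\left(e^{-C\sigma s}-12\cdot2^{-s}\right).$$

For small $\sigma$, this is at least $e^{-C's^2/d}$ for an absolute constant $C'$. For each $u$, we choose a realization whose recall is at least the average. □

The last filter has a constant radius and satisfies $G_x(\lambda)\le u\lambda^t$ for all $\lambda\ge0$. These are the only consequences of exact dimension used in Section 3.4. Its advantage over the bound of Theorem 4 is therefore due to its non-Euclidean geometry.

## 4 Conclusion

Theorem 3 extends the negative conclusion of [9] from random projection to every metric representation. At constant recall, lowering the LID by $s$ forces an overhead of at least $(\Omega(s^2/d))^{s/2}$. For example, halving the LID requires $d^{(1/4+o(1))d}$ candidates per neighbor. Even an overhead exponential in $d$ can remove only $O(d/\ln d)$ dimensions. A change of representation followed by re-ranking therefore cannot reduce, by a constant factor, the exponent of a search cost that is exponential in the LID.

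For learned vector embeddings, Theorem 4 gives a rule that does not involve $d$ or the width of the embedding. At fixed overhead, the bound on recall halves with every six units of LID removed. An encoder that lowers the LID substantially must change which points are neighbors. This may be desirable, but such an encoder cannot also serve as a faithful proxy for the original distance. The same conclusions apply to mixtures, since Lemma 3 holds unchanged when recall is averaged over any set of queries of positive measure on which the LID equals $d$.

The results have limits. They are asymptotic in the size of the database, and they concern the distribution of distances rather than any particular estimator of LID. The representation may depend on the distribution and on independent training data, but not on the database being searched. The filters of Theorem 5 are tuned to the neighborhood level, and the one in part (ii) has a stepwise distance distribution, so its dimension is bounded only in the sense of Definition 2. For general metrics, the optimal recall remains open when $s=o(d)$ and $K^{1/s}$ is unbounded. The sharp constants in the exponents are also unknown.

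## References

1. N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18:53–57, 2002.
2. K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2:137–172, 1992.
3. C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180:225–234, 1982.
4. M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, pages 379–388, 1998.
5. G. Conforti and L. Ripani. Around the entropic Talagrand inequality. *Bernoulli*, 26(2):1431–1452, 2020.
6. M. E. Houle. Dimensionality, discriminability, density & distance distributions. In *ICDMW*, pages 468–473, 2013.
7. M. E. Houle. Local intrinsic dimensionality I: An extreme-value-theoretic foundation for similarity applications. In *SISAP*, pages 64–79, 2017.
8. M. E. Houle, H. Kashima, and M. Nett. Generalized expansion dimension. In *ICDMW*, pages 587–594, 2012.
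9. M. E. Houle and K. Kawarabayashi. The effect of random projection on local intrinsic dimensionality. In *SISAP*, 2021.
10. P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms*, 3(3), 2007.
11. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.
12. D. R. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. In *STOC*, pages 741–750, 2002.
13. C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 34(4):1533–1574, 2014.
14. K. Y. C. Lui, G. W. Ding, R. Huang, and R. J. McCann. Dimensionality reduction has quantifiable imperfections: Two geometric bounds. In *NeurIPS*, 2018. arXiv:1811.00115.
15. J. M. Mackay and J. T. Tyson. *Conformal Dimension: Theory and Application.* American Mathematical Society, 2010.
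16. D. Preiss. Geometry of measures in $\mathbb R^n$: Distribution, rectifiability, and densities. *Ann. of Math.*, 125(3):537–643, 1987.
17. P. Sao. Exact limits of random projections for preserving geometry: Distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.
18. T. Skopal. Unified framework for fast exact and approximate search in dissimilarity spaces. *ACM Trans. Database Syst.*, 32(4), 2007.
19. S. Snoeck, N. Bergam, and N. Verma. Compressibility barriers to neighborhood-preserving data visualization. arXiv:2508.07119, 2025.
20. S. J. Szarek and D. Voiculescu. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. *Comm. Math. Phys.*, 178:563–570, 1996.
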